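# On the Cost of Capping the Batch Size in Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded computing system that runs a job in synchronized batch generations must choose a code rate $R$ and a batch size. We determine how much can be lost by allowing only batches of at most $B$ computing units. We assume MDS coding and i.i.d. service times that add up within a batch. Their distribution is arbitrary, with finite mean. In the limit of many workers, the largest fraction of the job completion time that larger batches can save is $\Theta(1/B)$ at a fixed rate $0<R\le 1/2$, and $\Theta(B^{-(1-R)})$ at a fixed rate $1/2<R<1$. When the rate is also optimized, this fraction is exactly $1/2$ for $B=1$, and $(4+o(1))/\ln B$ as $B\to\infty$. With $n$ workers, no rate and batch size beats the best unit-batch scheme by more than a factor $2n/(n+1)$, and this factor is sharp.

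## I. Introduction

A job that is spread over many workers can be held up by a few slow ones [1]. Erasure coding protects against such stragglers: $k$ tasks are encoded into $n$, and any $k$ results suffice [2]. The best code rate $R=k/n$ depends on the service time distribution and on how it scales with the task size [3]. Tasks can also be executed in batches, which [4]–[6] use to recover part of the work done by stragglers.

Saha, Soljanin and Whiting [7] studied how the code rate and the batch size interact. For every distribution, they showed that replication prefers the smallest batch and splitting prefers the largest. Between these two rates, they treated two families of distributions. For shifted exponential service and many workers, they used a normal approximation to conclude that the best batch is the smallest or the largest. For bi-modal service, they found that intermediate sizes can be best at a fixed rate. Every jointly optimal strategy that they report uses one of the two extreme sizes.

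We ask how far such choices can be improved when the distribution is unrestricted. The "smallest or largest" rule, with an optimized rate, can be improved by a factor of at most 2, and with many workers this factor can be approached. We then enlarge the search to all sizes up to $B$ and find how fast the remaining gain vanishes in the many-worker limit. At a fixed rate above $1/2$, the decay exponent is exactly the redundancy $1-R$. With an optimized rate, the decay is only logarithmic, and we find its leading constant. We know of no earlier distribution-free bounds for this problem at intermediate rates.

The main idea is to read the completion times of all batch sizes off a single random walk. We then apply two classical tools, the Sparre Andersen identity and Wald's identity under exponential tilting [8]. One of our examples starts from an offspring distribution that Letac [9] found in the study of branching processes. The factor 2 is similar in spirit to a bound of Luby, Sinclair and Zuckerman [10], who compare $\inf_x x/\mathbb P(X\le x)$ with the cost of optimally restarting a randomized algorithm.

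Sec. II describes the model. Sec. III defines the quantities of interest and summarizes the results. Sec. IV proves them, first for a fixed rate and then for an optimized rate.

## II. Distributed System Model

We use the model of [7].

*Job Size and Coding:* Work is measured in computing units (CUs). There are $n$ workers, and the job has $J=nl$ CUs. An $(n,k)$ MDS code gives each worker a task of $s=J/k=l/R$ CUs.

*Task Batching:* Tasks are cut into batches of $b$ CUs, which gives $s/b$ generations. A generation ends as soon as $k$ workers have finished their batches. All workers then start the next one. If $b$ does not divide $s$, padding the last batch costs a factor of at most $1+b/s$. We neglect this factor, which tends to 1 for large jobs.

*Service Time:* The CU service times are independent copies of a random variable $X\ge0$ with finite mean. A worker needs time $S_b=X_1+\dots+X_b$ for one batch.

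## III. Performance Metric and Problem Statement

### A. Performance Metric: Job Completion Time

Let $(S_b)_{k:n}$ be the $k$-th smallest of $n$ independent copies of $S_b$. The expected job completion time, divided by $l$, is
$$T^{(n)}(k,b)=\frac{n}{kb}\,\mathbb E\big[(S_b)_{k:n}\big].$$
As in [7], most of our analysis takes $n\to\infty$ with $k/n\to R\in(0,1)$. The metric then becomes
$$T(R,b)=\frac{Q_b(R)}{Rb},\qquad Q_b(R)=\inf\{x:\mathbb P(S_b\le x)\ge R\}.$$
This is the limit of $T^{(n)}$ whenever $Q_b$ is continuous at $R$. At the countably many other rates, it is the limit along $k=\lfloor Rn-n^{2/3}\rfloor$.

A schedule fixed in advance may also change $R$ and $b$ between generations. Its cost is a weighted average of values of $T$, so our lower bounds on $T$ cover it too.

### B. Problem Statement and Summary of Results

The best times with and without a cap on the batch size are
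$$T_B(R)=\min_{b\le B}T(R,b),\qquad T_\infty(R)=\inf_{b\ge1}T(R,b).$$
Write $T_B^*$ and $T_\infty^*$ for their infima over $R\in(0,1)$. The largest savings that removing the cap can bring are
$$\delta_R(B)=\sup_X\Big(1-\frac{T_\infty(R)}{T_B(R)}\Big),\qquad \delta(B)=\sup_X\Big(1-\frac{T^*_\infty}{T^*_B}\Big).$$
The suprema run over all distributions for which the denominator is positive. Table I summarizes the results. Constants in the first two rows depend only on $R$.

**Table I: Largest Saving from Batch Sizes Above $B$, for Many Workers**

| Code rate | Largest saving | Cap needed to bring it below $\epsilon$ | Theorems |
|---|---|---|---|
| Fixed, $0<R\le1/2$ | $\Theta(1/B)$ | $\Theta(1/\epsilon)$ | 3 |
| Fixed, $1/2<R<1$ | $\Theta(B^{-(1-R)})$ | $\Theta(\epsilon^{-1/(1-R)})$ | 1, 2 |
| Optimized | $(4+o(1))/\ln B$ | $e^{(4+o(1))/\epsilon}$ | 5, 6 |

Theorem 4 treats $B=1$ exactly, also for finite $n$. Theorem 7 shows that, for large jobs, adding the maximum batch size to the search does not reduce the worst-case loss.

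## IV. General Service Time

If no small batch is fast, then the walk $S_j-jt$ is not often negative during its first steps. The following lemma turns this information into information about the Laplace transform of $X$, which controls all large batches.

**Lemma 1.** *Fix $t>0$. Let $P_j=\mathbb P(S_j<jt)$ and $\psi(\lambda)=\ln\mathbb E e^{\lambda(t-X)}$. If $\lambda>0$ and $q=\psi(\lambda)>0$, then*
$$\sum_{j\ge1}\frac{e^{-qj}}{j}P_j\ge-\ln(1-e^{-\lambda t}),\tag{1}$$
$$\sum_{j\ge1}e^{-qj}P_j\ge\frac{e^{-\lambda t}}{\lambda\psi'(\lambda)}.\tag{2}$$
*Equality holds in (1) if $t=1$ and $X$ is integer valued.*

*Proof.* Let $\tau=\min\{j\ge1:S_j<jt\}$ and $U=\tau t-S_\tau$. Since $X\ge0$, we have $0<U\le t$ when $\tau<\infty$. Let $g(z)=\sum_j z^j\,\mathbb P(\tau=j)$. The Sparre Andersen identity [8, Sec. XII.7] states that
$$-\ln(1-g(z))=\sum_{j\ge1}\frac{z^j}{j}P_j,\qquad 0\le z<1.\tag{3}$$

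Let $\tilde{\mathbb E}$ denote expectation when the law of each $X_i$ is reweighted by $e^{\lambda(t-x)-q}$. By convexity, $\tilde{\mathbb E}[t-X]=\psi'(\lambda)\ge q/\lambda>0$. Wald's identity gives $\psi'(\lambda)\tilde{\mathbb E}\min(\tau,N)\le t$ for every $N$. Hence $\tilde{\mathbb E}\tau<\infty$ and $\psi'(\lambda)\tilde{\mathbb E}\tau=\tilde{\mathbb E}U$.

Take $z=e^{-q}$. Changing measure gives $z^j\mathbb P(\tau=j)=\tilde{\mathbb E}[e^{-\lambda U};\tau=j]$. Thus
$$1-g(z)=\tilde{\mathbb E}[1-e^{-\lambda U}]\le1-e^{-\lambda t},$$
which proves (1). In the integer case $U=1$, so equality holds. Differentiating (3) gives
$$\sum_{j\ge1}z^jP_j=\frac{zg'(z)}{1-g(z)}=\frac{\tilde{\mathbb E}[\tau e^{-\lambda U}]}{\tilde{\mathbb E}[1-e^{-\lambda U}]}\ge\frac{e^{-\lambda t}\,\tilde{\mathbb E}\tau}{\lambda\,\tilde{\mathbb E}U},$$
which is (2). ∎

### A. Capped Batch Size at Fixed Redundancy

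To bound $\delta_R(B)$ from above, we rescale time so that $\min_{j\le B}Q_j(R)/j=1$, and we use Lemma 1 with $t=1$. Then
$$P_j\le R\qquad\text{for }j\le B.\tag{4}$$
We may assume $\mathbb P(X<1)>0$, since otherwise $Q_b(R)\ge b$ for all $b$. Then $\psi$ takes every positive value.

Suppose $\psi(\lambda)=K/B$, and let $\epsilon=(K+\ln(1/R))/(\lambda B)$. For $b>B$, the Chernoff bound gives $\mathbb P(S_b\le b(1-\epsilon))\le R^{b/B}<R$. Therefore
$$\frac{Q_b(R)}{b}\ge1-\frac{K+\ln(1/R)}{\lambda B}\qquad\text{for all }b>B.\tag{5}$$

**Theorem 1.** *For every $R\in(0,1)$ and $B\ge1$,*
$$\delta_R(B)\le2\ln(e/R)\,B^{-(1-R)}.$$

*Proof.* Choose $\lambda$ with $\psi(\lambda)=1/B$. By (1) and (4),
$$\ln\frac1\lambda\le R\sum_{j\ge1}\frac{e^{-j/B}}{j}+(1-R)\sum_{j>B}\frac{e^{-j/B}}{j}\le R\ln(B+1)+\frac{1-R}{e}.$$
Hence $1/\lambda\le2B^R$. Now apply (5) with $K=1$. ∎

Above rate $1/2$, this exponent is attained. We start from a distribution for which (4) is an equality for every $j$, and we cut its tail where batches of size at most $B$ barely notice the change.

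**Theorem 2.** *For $1/2<R<1$, there is $c_R>0$ such that $\delta_R(B)\ge c_RB^{-(1-R)}$ for all large $B$.*

*Proof.* Let $\alpha=1/R\in(1,2)$. Following [9], let $X$ be integer valued with generating function
$$\phi(w)=\frac{w}{1-(1-w)^\alpha}.$$
To see that this defines a distribution, write $(1-w)^\alpha=1-\alpha w+\sum_{i\ge2}a_iw^i$, where all $a_i>0$. Then $\phi(w)=1/(\alpha-\sum_{i\ge2}a_iw^{i-1})$ has positive coefficients. Also $\phi(w)-w\sim(1-w)^\alpha$ as $w\uparrow1$, so $\phi(1)=1$ and $\mathbb EX=1$.

We need three properties of $X$.

First, put $w=e^{-\lambda}$ and $z=e^{-\psi(\lambda)}=1-(1-w)^\alpha$. The equality case of (1) reads $\sum_jz^jP_j/j=-R\ln(1-z)$ for all $z\in(0,1)$. Hence
$$\mathbb P(S_j<j)=R\qquad\text{for every }j.\tag{6}$$

Second,
$$\sum_{y\ge0}w^y\,\mathbb E(X-y-1)_+=\frac{\phi(w)-w}{(1-w)^2}\sim(1-w)^{\alpha-2}.$$
The Tauberian theorem for monotone coefficients [8, Sec. XIII.5] gives
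$$\epsilon_y:=\mathbb E(X-y)_+\sim y^{1-\alpha}/\Gamma(2-\alpha).$$
By Markov's inequality, $\mathbb P(X>y)\le2\epsilon_{y/2}/y\le C\epsilon_y/y$ for large $y$.

Third, $\mathbb Ee^{i\theta(X-1)}=1/(1-(1-e^{i\theta})^\alpha)$. So $(S_j-j)/j^R$ converges to the stable law with characteristic function $\exp((-i\theta)^\alpha)$. Since $\alpha>1$, this law has a continuous density $f$ that is positive everywhere. Since $X$ has span 1, Gnedenko's local limit theorem [11, §50] gives
$$\sup_{m\in\mathbb Z}\big|j^R\,\mathbb P(S_j-j=m)-f(m/j^R)\big|\to0.$$
Thus, for some $c>0$ and all large $j$,
$$\mathbb P(S_j=j-m)\ge cj^{-R}\qquad\text{for }1\le m\le j^R.\tag{7}$$

Now fix $K\ge4C/c$ with $K^{1-\alpha}<\Gamma(2-\alpha)$. Let $y=\lceil KB^R\rceil$ and $\epsilon=\epsilon_y$, so that $\epsilon\sim K^{1-\alpha}B^{R-1}/\Gamma(2-\alpha)$. Let $X'=\min(X,y)$, with partial sums $S'_j$. We claim that, for large $B$,
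$$\mathbb P\big(S'_j<j(1-\epsilon/2)\big)\le R\qquad\text{for }j\le B.\tag{8}$$
For $j\le y$, the events $\{S'_j<j\}$ and $\{S_j<j\}$ coincide, so (6) applies. For $y<j\le B$, we have $2\le j\epsilon\le j^R$. The interval $[j-j\epsilon/2,j)$ contains at least $j\epsilon/4$ integers. By (6) and (7), the left side of (8) is at most
$$\mathbb P(S_j<j-j\epsilon/2)+j\,\mathbb P(X>y)\le R-\frac c4j^{1-R}\epsilon+\frac CKj^{1-R}\epsilon\le R.$$

Finally, take the service time to be $X'$ plus an independent exponential variable of mean $\epsilon/4$. Its partial sums have continuous distribution functions that are strictly increasing on $[0,\infty)$. So (8) gives $Q_j(R)/j\ge1-\epsilon/2$ for $j\le B$. By the law of large numbers, $Q_b(R)/b\to1-3\epsilon/4$. Hence $\delta_R(B)\ge\epsilon/4$. ∎

The exponent $1-R$ tends to $1/2$ as $R\downarrow1/2$. At $R=1/2$ it jumps to 1, and it stays there at all lower rates.

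**Theorem 3.** *For $0<R\le1/2$, there is $C_R$ such that, for all $B\ge1$,*
$$\frac1{B+1}\le\delta_R(B)\le\frac{C_R}B.$$

*Proof.* For the first inequality, let $X=0$ with probability $p$ and $X=1$ otherwise, where
$$1-(1-p)^B<R<1-(1-p)^{B+1}.$$
Then $Q_j(R)=j$ for $j\le B$, while $Q_{B+1}(R)\le B$.

For the second, we fix a small $\lambda_0\le1$ and a large $K\ge1$, both depending only on $R$. It suffices to treat $B$ that are large in terms of $K$. Below, $c,C,c_1,C_0,C_1,\dots$ are positive absolute constants.

Choose $\lambda$ with $\psi(\lambda)=q=K/B$. If $\lambda\ge\lambda_0$, then (5) finishes the proof. So assume $\lambda<\lambda_0$, and put
$$V=\lambda(1-X),\qquad Z=\max(V,-3),\qquad h=\mathbb Ee^V-1=e^q-1\in[q,2q].$$
Let $\mu=\mathbb EZ$, $v=\mathbb EZ^2$ and $\beta=\mathbb E|Z|^3$.

For $x\le1$ and $z=\max(x,-3)$, we have
$$\begin{aligned}e^x-1&\ge z+cz^2,\\ xe^x-(e^x-1)&\le Cz^2,\\ 2(e^x-1)-xe^x&\ge z+c|z|^3-Cx_+^3.\end{aligned}$$
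On $[-3,1]$ these follow from Taylor's formula; note that the third left side has second derivative $-xe^x$. For $x<-3$, the left sides are at least $-1$, at most $1$, and at least $-2$, respectively. Take $x=V$ and use $V_+^3\le\lambda Z^2$ to get
$$\mu+cv\le h,\tag{9}$$
$$\mathbb E[Ve^V]-h\le Cv,\tag{10}$$
$$\mu+c\beta\le2h-\mathbb E[Ve^V]+C\lambda v.\tag{11}$$
Next, $\mathbb E[Ve^V]=e^q\lambda\psi'(\lambda)$ and $\sum_{j\ge1}e^{-qj}=1/h$. So (2) and (4) give
$$\mathbb E[Ve^V]\ge\frac{e^{-\lambda}h}{R+D},\qquad D:=h\sum_{j>B}e^{-qj}(P_j-R)_+\le e^{-K}.\tag{12}$$
If $R=1/2$, set $\eta=1$. If $R<1/2$, fix $\eta\in(0,1]$ with $2+2\eta<1/R$.

*Case 1: $\mu\le-\eta h$.* By (9), $cv\le2|\mu|/\eta$. For $b>B$ and large $K$, Chebyshev's inequality gives
$$\mathbb P(S_b<b)\le\mathbb P(Z_1+\dots+Z_b>0)\le\frac{v}{b\mu^2}\le\frac{2}{c\eta^2K}<R.$$
So $Q_b(R)\ge b$, and larger batches save nothing.

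When $R<1/2$, this case always holds. Indeed, (12) gives $\mathbb E[Ve^V]\ge(2+2\eta)h$. Then (11) and (9) give $\mu\le-2\eta h+(C\lambda/c)(h-\mu)$. For small $\lambda_0$, this implies $\mu\le-\eta h$.

*Case 2: $R=1/2$ and $\mu>-h$.* By (9), $|\mu|\le h$ and $v\le2h/c$. By (10) and (12), $v\ge h/(2C)$. Since $q$ is small, $\sigma^2=\operatorname{Var}Z$ lies between two positive absolute multiples of $q$. Also, (12) gives $\mathbb E[Ve^V]\ge2h(1-\lambda-2D)$, so (11) becomes
$$\mu+c\beta\le C_1q(\lambda+D).\tag{13}$$
The Berry–Esseen theorem [8, Sec. XVI.5], together with $\mathbb E|Z-\mu|^3\le8\beta$, gives
$$\mathbb P(Z_1+\dots+Z_j>jx)\le1-\Phi\Big(\frac{\sqrt j\,(x-\mu)}{\sigma}\Big)+\frac{C_0\beta}{\sigma^3\sqrt j},\tag{14}$$
where $\Phi$ is the standard normal distribution function.

We first use (14) to remove $D$ from (13). For $j>B$ we have $jq\ge1$, so taking $x=0$ yields
$$P_j-\tfrac12\le C_2\sqrt{jq}\;\frac{\mu_++c\beta}{q}.$$
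Hence $qD\le2C_2(\mu_++c\beta)\int_K^\infty\sqrt y\,e^{-y}dy$. For large $K$, this gives $C_1qD\le(\mu_++c\beta)/2$. Substituting in (13), we find for either sign of $\mu$ that
$$\mu+c\beta/2\le2C_1q\lambda.$$

Now use (14) with $x=2C_1q\lambda$ and $j=b>B$. Put $r=\beta/(\sigma^3\sqrt b)>0$. Since $\beta\le3v$, we have $r\le C_3/\sqrt K$. The argument of $\Phi$ is at least $crb\sigma^2/2\ge c_1Kr$. Therefore, for large $K$,
$$\mathbb P\big(S_b<b(1-2C_1q)\big)\le\tfrac12-\tfrac13\min(1,c_1Kr)+C_0r<\tfrac12.$$
So $Q_b(1/2)/b\ge1-2C_1K/B$. ∎

### B. Capped Batch Size with Optimized Redundancy

To bound $\delta(B)$ from above, we rescale time so that $T_B^*=1$. Then $Q_j(t)\ge jt$ at every rate $t$, so
$$\mathbb P(S_j<jt)\le t\qquad\text{for }j\le B,\ 0<t<1.\tag{15}$$
In particular, $X$ stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb P(S_b\le bR)\le(bR)^b/b!\le(eR)^b$. Since $e^2<8$, this gives
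$$T(R,b)\ge1\qquad\text{for }R\le1/8,\ b\ge2.\tag{16}$$
We begin with unit batches, for which the answer is exact.

**Theorem 4.** *For all $X$, $n$, $k\le n$ and $b$,*
$$T^{(n)}(k,b)\ge\frac{n+1}{2n}\min_{1\le j\le n}T^{(n)}(j,1).$$
*The constant is best possible for every $n$. In the many-worker limit, $\delta(1)=1/2$.*

*Proof.* Let $a=\min_j\mathbb E[X_{j:n}]/j$, so that the minimum in the statement is $na$. Consider the $k$ workers that finish a generation first. Their total service time is at most $k(S_b)_{k:n}$. At each of the $b$ positions in the batch, their service times add up to at least the sum of the $k$ smallest among all $n$ workers. Hence
$$k\,\mathbb E(S_b)_{k:n}\ge b\sum_{j\le k}\mathbb EX_{j:n}\ge\frac{ab\,k(k+1)}2.$$
So $T^{(n)}(k,b)\ge na(k+1)/(2k)$, which implies the inequality. For $X$ uniform on $[0,1]$, we have $T^{(n)}(j,1)=n/(n+1)$ for all $j$, while $T^{(n)}(n,b)\to1/2$ as $b\to\infty$.

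For the limit, let $E=\{S_b\le Q_b(R)\}$ and $r=\mathbb P(E)\ge R$. By (15), $\mathbb E[X_i;E]\ge\int_0^r(r-x)\,dx=r^2/2$. Thus $rQ_b(R)\ge br^2/2$, and $T(R,b)\ge1/2$. The uniform distribution has $T_1^*=1$ and $T^*_\infty=1/2$. ∎

For larger caps, we apply (2) with a different rate $t$ at each value of $\lambda$. This gives a differential inequality.

**Theorem 5.** *As $B\to\infty$,*
$$\delta(B)\le\frac{4}{\ln B}+O\Big(\frac{\ln\ln B}{\ln^2B}\Big).$$

*Proof.* Let $u(\lambda)=1+\lambda^{-1}\ln\mathbb Ee^{-\lambda X}$. This function is smooth, nondecreasing and at most 1.

Fix $\lambda\in(0,1]$ with $u=u(\lambda)>0$, and apply Lemma 1 with $t=1-u/2$. Then $q=\lambda u/2$ and $\psi'(\lambda)=u/2+\lambda u'$. By (15), the left side of (2) is at most $(t+e^{-qB})/q$. Therefore
$$1+\frac{2\lambda u'}{u}\ge\frac{e^{-\lambda}}{1-u/2+e^{-qB}}\ge1+\frac u2-e^{-qB}-2\lambda.\tag{17}$$

Put $L=\ln B$, $\lambda_0=L^3/B$ and $\lambda_1=L^{-2}$, with $B$ large. Suppose $u(\lambda_0)\ge1/L$. On $[\lambda_0,\lambda_1]$ we then have $qB\ge L^2/2$, so $e^{-qB}+2\lambda\le3L^{-2}\le3u/L$. Thus (17) gives
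$$\lambda u'\ge\frac{u^2}{4}\Big(1-\frac6L\Big).$$
Divide by $\lambda u^2$ and integrate over $[\lambda_0,\lambda_1]$. Since $u(\lambda_1)>0$, we obtain
$$u(\lambda_0)\le\bar u:=\frac{4}{(1-6/L)(L-5\ln L)}.$$
This bound also holds when $u(\lambda_0)<1/L$.

Let $x=1-\bar u-L^{-2}$ and $b>B$. The Chernoff bound gives
$$\mathbb P(S_b\le bx)\le e^{b\lambda_0(x-1+u(\lambda_0))}\le e^{-L}<1/8.$$
So $T(R,b)\ge Q_b(R)/b\ge x$ for $R\ge1/8$. Smaller rates are covered by (16). Hence $T^*_\infty\ge x$. ∎

The constant 4 is approached by service times whose tail is close to $4/(x\ln^2x)$.

**Theorem 6.** *For every $A\in(0,4)$, there is $K$ such that $\delta(B)\ge A/(K+\ln B)$ for all $B\ge1$. Consequently, $\delta(B)=(4+o(1))/\ln B$.*

*Proof.* Fix $\gamma\in(1,4/A)$, and take $K$ large in terms of $A$ and $\gamma$. Let $Y\ge K^{-3}$ have the tail
$$\mathbb P(Y>x)=\min(1,G(x)),\qquad G(x)=\frac{A}{x(K+\ln x)^2},\qquad x\ge K^{-3}.$$
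Integration gives
$$\mathbb E(Y-y)_+\le\frac{A}{K+\ln y}\qquad\text{for }y\ge K^{-3},\tag{18}$$
with equality for $y\ge1$. In particular, $\mathbb EY\le1/2$. Let $d=1-\mathbb EY$ and $X=d+Y$, so that $X\ge1/2$ and $\mathbb EX=1$. We claim that
$$\mathbb P\big(S_j>j(1-p)\big)\ge p\qquad\text{for all }j\ge1,\ 0<p<1.\tag{19}$$

The claim is clear for $p>1/2$. For the other values, put $\ell=K+\ln j$ and $y=j\ell^{-3}\ge K^{-3}$, and let
$$H=\sum_{i\le j}\big(d+\min(Y_i,y)\big)\le S_j.$$
By (18), $\mathbb EH\ge j\big(1-A/(\ell-3\ln\ell)\big)$. Also $\operatorname{Var}H\le jy\,\mathbb EY\le j^2\ell^{-3}$. Chebyshev's inequality gives
$$\mathbb P\big(H>j(1-w)\big)\ge1-\ell^{-1/2},\qquad w=\frac{A}{\ell-3\ln\ell}+\ell^{-5/4}.$$
This proves (19) for $w\le p\le1/2$.

For $p<w$, one long service time supplies the missing amount. Put $w'=w+\ell^{-3}$ and $x=j(w'-p)\in[y,j]$. If $H>j(1-w)$ and $\max_{i\le j}Y_i>x$, then
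$$S_j>j(1-w)+x-y=j(1-p).$$
Since $p(w'-p)\le w'^2/4$, and $\ell w'\to A$ as $\ell\to\infty$, we have
$$jG(x)\ge\frac{A}{\ell^2(w'-p)}\ge\frac{4Ap}{(\ell w')^2}\ge\gamma p.$$
As $\gamma p<1$, it follows that $\mathbb P(\max_iY_i>x)\ge1-e^{-\gamma p}$. The two events are increasing in the independent variables $Y_i$, so they are positively correlated by Harris's inequality [12]. Therefore
$$\mathbb P\big(S_j>j(1-p)\big)\ge(1-\ell^{-1/2})(1-\gamma w/2)\,\gamma p\ge p.$$
These estimates are uniform in $j$ because $\ell\ge K$. This proves (19).

Now take $\min(X,B)$ as the service time. For $j\le B$, truncation does not change the events in (19). So $Q_j(R)\ge jR$ for all $R$, and $T^*_B\ge1$. By the law of large numbers, $T^*_\infty$ is at most the mean. That mean is at most $1-\mathbb E(Y-B)_+=1-A/(K+\ln B)$. ∎

The strategies of [7] also include the maximum batch size $b=s$. Since $s\ge l$, the next theorem shows that this option does not improve the worst case for large jobs.

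**Theorem 7.** *For every $B\ge1$ and $\eta>0$, there are a service time $X$, a pair $(R^*,b^*)$ and a number $s_0$ such that*
$$T(R^*,b^*)<1-\delta(B)+\eta,$$
*while $T(R,b)\ge1$ at every rate $R$ whenever $b\le B$ or $b\ge s_0$.*

*Proof.* Start from a distribution with $T_B^*=1$ and $T(R_0,b^*)<1-\delta(B)+\eta$ for some pair $(R_0,b^*)$. Add to each CU an independent delay, equal to $2/p$ with probability $p$ and to 0 otherwise. No quantile decreases, so sizes $b\le B$ still cost at least 1.

A batch of size $b^*$ has no delay with probability $(1-p)^{b^*}$. So at rate $R^*=(1-p)^{b^*}R_0$, it costs at most $(1-p)^{-b^*}$ times the original $T(R_0,b^*)$. Fix $p$ small enough to preserve the strict inequality.

The new mean is at least 2. Hence there is $s_0\ge2$ such that $\mathbb P(S_b\le b)<1/8$ for all $b\ge s_0$. These sizes cost at least 1 when $R\ge1/8$, and (16) covers the remaining rates. ∎

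With $B=1$, Theorems 4 and 7 give a system in which an intermediate batch size is faster than both extremes, at their best rates, by a factor arbitrarily close to 2.

*Finite Number of Workers:* Theorem 5 needs the many-worker limit. To see this, fix $n\ge2$ and put $m=1/(n(n-1))$. Let $X=1+m/p$ with probability $p$, and $X=1$ otherwise. Every code with $k<n$ costs at least $n/(n-1)$. For each $b\le B$, the cost of splitting ($k=n$) tends to $1+nm=n/(n-1)$ as $p\to0$. For fixed $p$, however, it tends to $1+m$ as $b\to\infty$. So with $n$ workers, no cap brings the worst-case saving below $(n-1)/n^2$. We have not determined the exact saving for finite $n$ and $B\ge2$.
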